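\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{The cost of sampling uncertainty in an unbalanced Shepp urn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the continuous-time version of Shepp's urn problem in which the stopper does not know whether the balls are being replaced. Glover solved it when the scaled imbalance $a$ of the urn is zero. For sufficiently small $a>0$, depending on the prior, we give the value and the optimal boundary as convergent power series with an explicit recursion for the coefficients. No such series exists for $a<0$, where the value contains a term of order $|a|/\ln(1/|a|)$. For every $a$ and every prior, we determine up to universal constant factors the payout lost by not knowing the sampling method. For every $a\ne0$, we also find the asymptotics of the stop-loss boundary at the horizon.
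\end{abstract}

\maketitle

\section{Introduction}

Shepp's urn \cite{S} holds $p$ balls worth $+1$ and $m$ balls worth $-1$. A player draws without replacement, quits at a time of their choosing, and keeps the sum drawn (see also \cite{Bo}, and \cite{CZLW,Hu} for urns of unknown composition). If the urn grows with $a=(p-m)/\sqrt{m+p}$ fixed, the rescaled sum becomes a Brownian bridge from $0$ to $a$. Shepp proved that this bridge should be stopped on reaching $a+\alpha\sqrt{1-t}$, where $\alpha\approx0.83992$.

Glover \cite{G} asked what happens if the player suspects that the balls are being put back. The limiting process is then either the bridge or a Brownian motion with drift $a$. His main theorem solves the case $a=0$: Shepp's rule stays optimal, and it earns as much as could be expected by a player who is told the sampling method at the outset. For $a\neq0$ he gave two bounds and a numerical study, and left the analysis open.

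The closest other work is that of Ekstr\"om and Vaicenavicius \cite{EV} on bridges with an unknown pinning point, of which this model is a special case. They give a condition for a single boundary and show by example that stop-loss boundaries can occur, but do not solve the present case. Gaitsgori and Karatzas \cite{GK} recently solved a time-homogeneous stopping problem with two possible drifts. Our problem is not time-homogeneous when $a\ne 0$, even after rescaling.

In this note we extend Glover's theorem to unbalanced urns. First, his solution is the constant term of a convergent series which solves the problem for small $a>0$ (Theorem \ref{thm:series}). Second, the two signs of $a$ behave differently. For a fixed prior, the optimal rule beats Shepp's by order $a^2$ as $a\downarrow0$, but by order $|a|/\ln(1/|a|)$ as $a\uparrow0$, and we find both constants (Theorem \ref{thm:gain}). Third, for all $a$ and all priors, we determine up to universal factors how far the value at the initial state falls short of the informed player's (Theorem \ref{thm:cost}). Along the way we locate the stop-loss boundary near the horizon (Corollary \ref{cor:outer}). All results concern the continuous-time model. We do not obtain a closed form for general $a$, nor a numerical value for the radius of convergence.

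Several of our tools are borrowed. The Ornstein--Uhlenbeck time change and the monotonicity it provides are used in \cite{EW,EV}. Differentiating a value function with the optimal time held fixed is a familiar device (see \cite{DS}). Expansions in self-similar solutions of the heat equation, and boundaries with logarithmic asymptotics, go back to work on sequential testing \cite{BC,C}. Our convergence proof adapts Angenent's use of a scaling parameter in the implicit function theorem \cite{A}.

Section \ref{sec:form} sets up and rescales the problem, and Section \ref{sec:bdry} studies its boundaries. Section \ref{sec:small} treats nearly balanced urns and Section \ref{sec:cost} arbitrary ones.

\section{Problem formulation and scaling}\label{sec:form}

1. Let $X$ be the coordinate process on $C[0,1]$. Under $\P_0$ it is a Brownian motion with drift $a$, and under $\P_1$ it is a Brownian bridge pinned at $X_1=a$. The stopper starts from $X_0=0$ and gives the bridge prior probability $\pi\in(0,1)$. We put
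\[
\lambda=\frac{\pi}{1-\pi},\qquad g(z)=e^{-z^2/2},
\]
and write $\varphi$ and $\Phi$ for the density and distribution function of a standard normal variable $N$. The letters $c$ and $C$ denote positive constants that may change from line to line.

By Bayes' rule, the posterior probability $\Pi=\Pi(t,x,\pi)$ of the bridge given $X_t=x$ satisfies
\begin{equation}\label{eq:post}
\frac{\Pi}{1-\Pi}=\frac{\lambda}{\sqrt{1-t}}\,g\Bigl(\frac{x-at}{\sqrt{1-t}}\Bigr),\qquad t<1.
\end{equation}
With both laws restarted from $X_t=x$, the value function is the supremum over stopping times
\begin{equation}\label{eq:V}
V(t,x,\pi)=\sup_{t\le\tau\le1}\bigl\{(1-\Pi)\E_0[X_\tau]+\Pi\,\E_1[X_\tau]\bigr\}.
\end{equation}

\begin{remark}
The version of \eqref{eq:post} in \cite[Proposition 3.1]{G} has an extra factor $e^{-a^2/2}$. It must be dropped in order that $\Pi(0,0,\pi)=\pi$. This does not affect the results there for $a=0$.
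\end{remark}

2. We recall Shepp's solution \cite{S,EW}. Let $\alpha$ be the positive root of $(1-\alpha^2)\Phi(\alpha)=\alpha\varphi(\alpha)$, and set
\[
k(\zeta)=(1-\alpha^2)\frac{\Phi(\zeta)}{\varphi(\zeta)}-\zeta\quad(\zeta<\alpha),\qquad k(\zeta)=0\quad(\zeta\ge\alpha).
\]
Then
\[
V_1^a(t,x):=\sup_\tau\E_1[X_\tau]=x+\sqrt{1-t}\;k\Bigl(\frac{x-a}{\sqrt{1-t}}\Bigr).
\]
The supremum is attained by the first time $\tau_b$ at which $X$ is at or above $b(t)=a+\alpha\sqrt{1-t}$, with $\tau_b=1$ if there is no such time. The function $k$ is $C^1$, nonincreasing, and positive on $(-\infty,\alpha)$. It satisfies $k(\zeta)\le1+|\zeta|$ and $k''(\alpha-)=2\alpha$. Glover's theorem states that $V=(1-\Pi)x+\Pi V_1^0$ when $a=0$, with $\tau_b$ optimal.

\vspace{4pt}

3. Introduce the variables
\begin{equation}\label{eq:scale}
z=\frac{x-at}{\sqrt{1-t}},\qquad A=a\sqrt{1-t},\qquad \eps=\frac{a(1-t)}{\lambda}.
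\end{equation}
Shepp's boundary becomes $z=\alpha+A$. Parametrise later times $t'$ by $1-t'=(1-t)e^{-u}$. The three variables then evolve as $Z_u$, $A_u=Ae^{-u/2}$ and $\eps_u=\eps e^{-u}$, where
\[
dZ_u=\tfrac12Z_u\,du+dW_u\ \text{ under }\P_0,\qquad dZ_u=-\tfrac12Z_u\,du+dW_u\ \text{ under }\P_1,
\]
and $W$ is a Brownian motion under the respective measure. Stopping times $\tau$ correspond to stopping times $\sigma\in[0,\infty]$ of $Z$, and $\sigma_b$ corresponds to $\tau_b$. Under $\P_0$, the process $M_u=e^{-u/2}Z_u$ is a martingale with $\langle M\rangle_u=1-e^{-u}$. In particular $|Z_u|\to\infty$ almost surely under $\P_0$.

\begin{proposition}\label{prop:scale}
Let $h(\eps,A,z)=\eps+(A-z)g(z)$. The payout of a rule $\sigma$ in \eqref{eq:V} is $x+\lambda(1-\Pi)J_\sigma$, where
\begin{align}
J_\sigma&=\eps\,\E_0[1-e^{-\sigma}]+g(z)\bigl(A\,\E_1[1-e^{-\sigma}]+\E_1[M_\sigma]-z\bigr)\label{eq:J1}\\
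&=\E_0\int_0^\sigma h(\eps_u,A_u,Z_u)\,du.\label{eq:J2}
\end{align}
Hence $V=x+\lambda(1-\Pi)w(\eps,A,z)$, where $w=\sup_\sigma J_\sigma$.
\end{proposition}

\begin{proof}
We have $X_\tau-x=\sqrt{1-t}\,\bigl(M_\sigma-z+A(1-e^{-\sigma})\bigr)$ and $\Pi\sqrt{1-t}=\lambda(1-\Pi)g(z)$. This gives \eqref{eq:J1}. Under $\P_1$ the drift of $M$ is $-e^{-u/2}Z_u$. The density of $\P_1$ with respect to $\P_0$ up to time $u<\infty$ is $e^{u/2}g(Z_u)/g(z)$. Now \eqref{eq:J2} follows from Fubini's theorem. This applies because the $\P_0$-density of $Z_u$ is at most $(e^u-1)^{-1/2}$, so that $\E_0|h(\eps_u,A_u,Z_u)|\le Ce^{-u/2}$, uniformly in $z$ and in bounded $(\eps,A)$.
\end{proof}

4. We regard $w$ as a function on $\mathbb R^3$. The last estimate shows that it is continuous, and bounded for bounded $(\eps,A)$. By \eqref{eq:J1} it is nondecreasing and Lipschitz in $\eps$ and $A$. Put
\[
\D=\eps\partial_\eps+\tfrac12A\partial_A,\qquad \Lambda=\tfrac12\partial_z^2+\tfrac12z\partial_z,
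\]
so that $\D$ is the derivative $s\partial_s$ along the curve $s\mapsto(\eps s,A\sqrt s)$.

We use the following standard facts \cite[Sections 2 and 7]{PS}. The time $\sigma^*=\inf\{u\ge0:w(\eps_u,A_u,Z_u)=0\}$ is optimal. The process $w(\eps_u,A_u,Z_u)+\int_0^uh$ is a $\P_0$-supermartingale, and a martingale up to $\sigma^*$. Where $w>0$, the function $(s,z)\mapsto w(\eps s,A\sqrt s,z)$ is smooth and $\D w-\Lambda w=h$.

Finally, set
\[
q_i=\E_i[e^{-\sigma^*}]\in[0,1],\qquad w_1(A,z)=w(0,A,z)=g(z)k(z-A).
\]
Taking $\sigma=0,\infty,\sigma_b$ and $\sigma^*$ in \eqref{eq:J1} gives
\begin{equation}\label{eq:basic}
\max\bigl\{0,\ h,\ w_1+\min(\eps,0)\bigr\}\le w\le w_1+\eps(1-q_0).
\end{equation}

\section{The stopping boundaries when $a$ is nonzero}\label{sec:bdry}

1. Our estimates rest on an ordinary differential equation which holds at each fixed time. The future enters it only through the bounded quantities $q_0$ and $q_1$.

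\begin{proposition}\label{prop:ode}
The function $w(\eps,A,\cdot)$ is $C^1$, and wherever it is positive,
\begin{equation}\label{eq:ode}
\Bigl(\frac{w_z}{g}\Bigr)_z=2z-A(1+q_1)-\frac{2\eps q_0}{g}.
\end{equation}
\end{proposition}

\begin{proof}
Take a point at which $w>0$, and keep its optimal rule $\sigma^*$ fixed while $(\eps,A)$ varies. Then $w-J_{\sigma^*}$ has a minimum at that point, so \eqref{eq:J1} gives $\D w=\eps(1-q_0)+\frac12Ag(1-q_1)$. Substituting this in $(w_z/g)_z=2\Lambda w/g=2(\D w-h)/g$ yields \eqref{eq:ode}.

The supermartingale property gives $\Lambda w\le\D w-h\le C$ in the sense of distributions. By continuity, $\Lambda w\le C$ at each fixed $(\eps,A)$. Thus $w(\eps,A,\cdot)$ is a smooth function plus a concave function of $\Phi(z)$, and its left derivative is at least its right derivative. At a zero of $w\geq0$, both must therefore vanish. So $w(\eps,A,\cdot)$ is differentiable everywhere, and concavity makes it $C^1$.
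\end{proof}

2. Define
\[
I(\eps,A)=\{z:w=0\}\ \text{ if }\eps,A>0,\qquad I(\eps,A)=\{z:w>0\}\ \text{ if }\eps,A<0.
\]
We need two preparatory facts. The first uses the classical variation-diminishing property of the Gaussian kernel \cite{K}, and we include the short argument.

\begin{proposition}\label{prop:shape}
The set $I$ is a bounded interval, possibly empty, and it can only grow as $|\eps|$ and $|A|$ decrease. It lies in $[\alpha+A,\infty)$ if $\eps>0$, and in $(-\infty,\alpha+A)$ if $\eps<0$.
\end{proposition}

\begin{proof}
The monotonicity follows from that of $w$, and the inclusions follow from \eqref{eq:basic}.

Let $\eps>0$. Then $I\subset\{h\le0\}$, which is a bounded interval because $(z-A)g(z)$ is log-concave on $(A,\infty)$ and tends to zero. Two points $z_1<z_2$ of $I$ remain stopping points at all later times, and $h\le0$ between them at all later times. Hence $w=J_{\sigma^*}\le0$ on $[z_1,z_2]$.

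Let $\eps<0$. Fix $\delta>0$ and put $Pf(z)=\E_0[f(Z_\delta)]$. We claim that if $f$ is bounded and continuous and $\{f>0\}$ is an interval, then so is $\{Pf>0\}$. We may assume $\{f>0\}$ is nonempty. For $z_1<z_2<z_3$, the transition densities from $z_1$ and $z_3$, divided by that from $z_2$, are a decreasing and an increasing exponential. Some nonnegative combination of these is less than $1$ on $\{f>0\}$ and at least $1$ elsewhere. Hence $Pf(z_2)>c_1Pf(z_1)+c_3Pf(z_3)$ for some $c_1,c_3\ge0$, which proves the claim.

Put $H_j=e^{j\delta}h(\eps_{j\delta},A_{j\delta},\cdot)$. A Gaussian integral gives $PH_{j+1}=H_j$. Let $\hat w_j$ be the value at time $j\delta$ when stopping is confined to $\{j\delta,\dots,n\delta\}$, and let $f_j=\hat w_j+(1-e^{-j\delta})H_j$. Backward induction reads
\[
f_n=(1-e^{-n\delta})H_n,\qquad f_j=\max\bigl\{(1-e^{-j\delta})H_j,\ Pf_{j+1}\bigr\}.
\]
Since $Pf_{j+1}\ge(1-e^{-(j+1)\delta})H_j$, we have $\{f_j>0\}=\{Pf_{j+1}>0\}$. The set $\{H_n>0\}$ is an interval by log-concavity, and therefore so is $\{f_0>0\}=\{\hat w_0>0\}$. With $\delta=2^{-i}$ and $n=i2^i$, the functions $\hat w_0$ increase to $w$. So $I$ is an interval.

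It remains to bound $I$ from below. By \eqref{eq:basic},
\begin{equation}\label{eq:q}
|\eps|(1-q_0)/g\le k(z-A)\le1+|z|\qquad(\eps,A<0).
\end{equation}
Thus $(w_z/g)_z\ge2|\eps|/g-2-4|z|$ on $I$. If $I$ were unbounded, integration would give $w_z\le-|\eps|/|z|$ for all sufficiently negative $z$. This is impossible, since $w$ is bounded.
\end{proof}

\begin{proposition}\label{prop:meet}
Let $\eps,A>0$, $y\ge\alpha+A$ and $0<d\le1$. If $\eps\le d^2g(y+d)/10$, then $I$ meets $[y,y+d]$.
\end{proposition}

\begin{proof}
Otherwise \eqref{eq:ode} gives $(w_z/g)_z\ge2\alpha-\frac15>\alpha$ on this interval. Integrate twice from its midpoint, to the right if $w_z\ge0$ there and to the left if not. At one endpoint we get $w\ge\alpha d^2g(y+d)/8>\eps$. This contradicts \eqref{eq:basic}, since $w_1=0$ there.
\end{proof}

3. When $I$ is nonempty, let $z_{\rm in}$ be its endpoint nearer to $\alpha+A$ and $z_{\rm out}$ the other one. Let $b_{\rm in}(t)$ and $b_{\rm out}(t)$ be the corresponding values of $x$. For $a>0$ it is optimal to stop on entering $[b_{\rm in},b_{\rm out}]$, and for $a<0$ on leaving $(b_{\rm out},b_{\rm in})$. In both cases $b_{\rm out}$ is a stop-loss boundary in the sense of \cite{EV}.

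\begin{theorem}\label{thm:outer}
Let $\eps\to0$, with $A$ bounded and of the same sign as $\eps$. Uniformly in such $A$, the interval $I$ is eventually nonempty, $z_{\rm in}-A\to\alpha$, $|z_{\rm out}|\to\infty$, and
\begin{equation}\label{eq:outer}
g(z_{\rm out})\sim\frac{\eps\, z_{\rm out}}{2}\quad(\eps>0),\qquad g(z_{\rm out})\sim\frac{2|\eps|}{|z_{\rm out}|^3}\quad(\eps<0).
\end{equation}
\end{theorem}

\begin{proof}
The first three claims follow from Proposition \ref{prop:meet} if $\eps>0$, and from $w_1-|\eps|\le w\le w_1$ if $\eps<0$. Write $y=|z_{\rm out}|$.

Let $\eps>0$. On $(y,\infty)$, \eqref{eq:basic} gives $h\le w\le\eps(1-q_0)$. So $\eps q_0\le zg(z)$ there, and $w\to\eps$ as $z\to\infty$. Put $G(z)=\int_z^\infty g$. Since $w=w_z=0$ at $y$, integrating \eqref{eq:ode} twice gives
\[
\eps=\int_y^\infty G(z)\Bigl(2z-A(1+q_1)-\frac{2\eps q_0}{g(z)}\Bigr)dz.
\]
Recall that $G(z)\le g(z)/z$ and $G(z)\sim g(z)/z$. The first two terms contribute $(2+o(1))g(y)/y$. Splitting the last term at $y+1$ bounds its size by $2\eps/y+2G(y+1)=o(\eps)+o(g(y)/y)$. Hence $\eps\sim2g(y)/y$.

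Let $\eps<0$. As $w_z$ vanishes at both ends of $I$, integrating \eqref{eq:ode} once gives
\[
2|\eps|\int_I\frac{q_0}{g}\,dz=y^2+O(y).
\]
The left side is at most $2|\eps|\int_Ig^{-1}$. By \eqref{eq:q} it is at least $2|\eps|\int_{-y}^{1-y}g^{-1}-2(1+y)$. Both integrals are asymptotic to $1/(yg(y))$, so $2|\eps|\sim y^3g(y)$.
\end{proof}

\begin{corollary}\label{cor:outer}
Fix $a\ne0$ and $\pi$. As $t\uparrow1$, the difference $b_{\rm out}(t)-a$ has the sign of $a$, and
\[
\frac{(b_{\rm out}(t)-a)^2}{1-t}=2\ln\frac1{1-t}+(1-2\operatorname{sgn}a)\ln\ln\frac1{1-t}+\ln\frac{2\lambda^2}{a^2}+o(1).
\]
\end{corollary}

\begin{proof}
With $\ell=\ln(1/|\eps|)$, taking logarithms in \eqref{eq:outer} gives $z_{\rm out}^2=2\ell+(1-2\operatorname{sgn}a)\ln\ell+\ln2+o(1)$. The left side of the claim equals $(z_{\rm out}-A)^2$, and $Az_{\rm out}\to0$.
\end{proof}

\begin{remark}
For $a<0$, the computations in \cite[Section 5]{G} suggest a single boundary and no stopping at negative $x$. Proposition \ref{prop:shape} rules this out. A likely cause of the discrepancy is that those computations change measure to $\P_0$ up to $t=1$, at which time $\P_0$ and $\P_1$ are mutually singular.
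\end{remark}

\section{Solution for a nearly balanced urn}\label{sec:small}

1. Let $F_n(z)=\int_0^\infty y^n\varphi(y-z)\,dy$. Then
\[
F_0=\Phi,\qquad F_{n+1}=zF_n+F_n',\qquad F_{n+1}'=(n+1)F_n,\qquad 2\Lambda F_n=nF_n.
\]
At $z=\alpha$, the functions $F_1$, $F_2$ and $F_4$ equal $\Phi(\alpha)/\alpha$, $2\Phi(\alpha)$ and $(2\alpha^2+8)\Phi(\alpha)$. Consider the formal series
\begin{equation}\label{eq:series}
S(\eps,A,z)=h(\eps,A,z)+\sum_{j,l\ge0}c_{jl}\,\eps^jA^lF_{2j+l}(z),\qquad \beta(\eps,A)=\sum_{j,l\ge0}\beta_{jl}\,\eps^jA^l,
\end{equation}
with $c_{00}=(1-\alpha^2)/\varphi(0)$ and $\beta_{00}=\alpha$. We require that $S=S_z=0$ at $z=\beta$.

This determines the coefficients by induction on $j+l$. Truncate both sums in \eqref{eq:series} to total degree less than $j+l$, and let $r_{jl}$ and $r'_{jl}$ be the coefficients of $\eps^jA^l$ in the resulting $S(\eps,A,\beta)$ and $S_z(\eps,A,\beta)$. Since $S_z(0,0,\alpha)=0$ and $S_{zz}(0,0,\alpha)=2\alpha g(\alpha)$,
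\begin{equation}\label{eq:rec}
c_{jl}=-\frac{r_{jl}}{F_{2j+l}(\alpha)},\qquad \beta_{jl}=-\frac{r_{jl}'+c_{jl}F'_{2j+l}(\alpha)}{2\alpha g(\alpha)}.
\end{equation}
For example, $\beta_{01}=1$ and
\[
\beta_{10}=\frac{e^{\alpha^2/2}}{2\alpha^2},\quad c_{10}=-\frac1{2\Phi(\alpha)},\quad c_{11}=\frac1{2(1+\alpha^2)\Phi(\alpha)},\quad c_{20}=\frac{e^{\alpha^2/2}}{8\alpha^3(\alpha^2+4)\Phi(\alpha)}.
\]

2. To prove convergence, we first construct an analytic solution of the free-boundary problem. Let $\mathcal E$ be the space of continuous functions on $(-\infty,\alpha]$ with $\|f\|=\sup_ve^{v^2/4}|f(v)|<\infty$. Put $T_n\omega=(n-1)\omega-\omega''-v\omega'$.

\begin{proposition}\label{prop:res}
For $n\ge1$ and $f\in\mathcal E$, the problem $T_n\omega=f$, $\omega(\alpha)=0$ has a unique solution $\omega=Q_nf$ in $\mathcal E\cap C^2$. Moreover, $n\|\omega\|+\sqrt n\,\|\omega'\|\le C\|f\|$, with $C$ independent of $n$.
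\end{proposition}

\begin{proof}
For $\Omega=e^{v^2/4}\omega$, the equation is $-\Omega''+(n-\frac12+\frac{v^2}4)\Omega=e^{v^2/4}f$. The function $\psi=(v^2+24n)^{-1}$ satisfies $\psi''\le\psi/4$, so the operator on the left maps $\psi$ to a function that is at least $1/96$. Solving on bounded intervals and using the maximum principle, we obtain a unique bounded solution, and $|\Omega|\le96\|f\|\psi$. The equation then gives $|\Omega''|\le C\|f\|$, and interpolation gives $|\Omega'|\le C\|f\|/\sqrt n$. Finally, $e^{v^2/4}\omega'=\Omega'-v\Omega/2$ and $|v|\psi\le1/\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:exist}
For $(\eps,A)$ near $(0,0)$, there are an analytic function $\tilde\beta$ with $\tilde\beta(0,0)=\alpha$ and a bounded $C^1$ function $\tilde w(\eps,A,z)$ with the following properties. It vanishes for $z\ge\tilde\beta$. On $z\le\tilde\beta$ it has a continuous second $z$-derivative and satisfies $\D\tilde w-\Lambda\tilde w=h$. As $(\eps,A)\to0$, we have $\tilde w\to w_1(0,\cdot)$ and $\D\tilde w\to0$, uniformly in $z$.
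\end{proposition}

\begin{proof}
Write $\tilde\beta=\alpha+\gamma$. We look for $\tilde w_z$ in the form $\omega(\eps,A,v)$, where $v=z-\gamma$ and $\omega=0$ at $v=\alpha$. With a parameter $\rho$ inserted, the equations to be solved are
\begin{align}
2\D\omega-\omega-\omega''-v\omega'-(2\D\gamma+\gamma)\omega'-2h_z(\rho\eps,\rho A,v+\gamma)&=0,\label{eq:f1}\\
\omega'(\alpha)+2h(\rho\eps,\rho A,\alpha+\gamma)&=0.\label{eq:f2}
\end{align}
Write $h^0=h(0,0,\cdot)$. For $\rho=0$, a solution is $\gamma=0$ and $\omega_0=(v^2-\alpha^2)g(v)=\partial_vw_1(0,v)$. In particular $T_0\omega_0=2h^0_z$.

We work with power series in $(\eps,A)$ without constant term, and give $\eps^jA^l$ the weight $n=2j+l$. Thus $2\D$ multiplies this monomial by $n$. Let $\mathcal S(\mathcal E)$ consist of the series with coefficients in $\mathcal E$ and finite norm $\sum\|f_{jl}\|$. Let $\mathcal S_\nu$ consist of the real series with finite norm $\sum n^\nu|\gamma_{jl}|$. Multiplication is continuous in $\mathcal S_0$ and $\mathcal S_1$, and $\D$ maps $\mathcal S_1$ boundedly into $\mathcal S_0$.

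For $(f,\gamma)\in\mathcal S(\mathcal E)\times\mathcal S_1$, set $\omega=\omega_0+\sum(Q_nf_{jl})\eps^jA^l$. The first four terms of \eqref{eq:f1} then add up to $f+2h_z^0$. The translate by $y$ of a polynomial times $g$ is an entire $\mathcal E$-valued function of $y$. Together with Proposition \ref{prop:res}, this shows that the left sides of \eqref{eq:f1} and \eqref{eq:f2} define a smooth map of $(\rho,f,\gamma)$ into $\mathcal S(\mathcal E)\times\mathcal S_{1/2}$. The map vanishes at the origin.

Its derivative in $(f,\gamma)$ at the origin acts on each coefficient separately. Differentiating $T_0\omega_0=2h_z^0$ gives $T_n\omega_0'=(n+1)\omega_0'+2h^0_{zz}$. So on a coefficient of weight $n$, the derivative is
\[
(f,\gamma)\mapsto(f^*,e^*)=\bigl(f-\gamma T_n\omega_0',\ (Q_nf)'(\alpha)+2\gamma h^0_z(\alpha)\bigr).
\]
Since $F_{n-1}\in\mathcal E$ and $T_nF_{n-1}=0$, we have $Q_nT_n\omega_0'=\omega_0'-\omega_0'(\alpha)F_{n-1}/F_{n-1}(\alpha)$. Also $\omega_0''(\alpha)+2h_z^0(\alpha)=-\alpha\omega_0'(\alpha)$ and $\omega_0'(\alpha)=2\alpha g(\alpha)$. Therefore
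\[
e^*=(Q_nf^*)'(\alpha)-2\alpha g(\alpha)\frac{F_n(\alpha)}{F_{n-1}(\alpha)}\,\gamma.
\]
For $n\ge2$, the Cauchy--Schwarz inequality and the recurrence give $F_{n-1}^2\le F_nF_{n-2}\le F_n^2/(n-1)$ at $\alpha$. So the ratio above is at least $c\sqrt n$ for all $n\ge1$. Each $(f^*,e^*)$ thus has a unique preimage, and
\[
n|\gamma|\le C\bigl(\|f^*\|+\sqrt n\,|e^*|\bigr),\qquad \|f\|\le\|f^*\|+Cn|\gamma|.
\]
The derivative is therefore boundedly invertible, and the implicit function theorem gives a solution for some $\rho>0$.

After rescaling $(\eps,A)$, we have series that converge absolutely for $|\eps|,|A|\le\rho$ and solve \eqref{eq:f1} and \eqref{eq:f2} with the parameter replaced by $1$. Put $\tilde w=-\int_{z-\gamma}^\alpha\omega\,dv$ for $z<\tilde\beta$. By \eqref{eq:f1}, the expression $\D\tilde w-\Lambda\tilde w-h$ does not depend on $z<\tilde\beta$. At $z=\tilde\beta-$ we have $\tilde w=\tilde w_z=\D\tilde w=0$, so the expression vanishes by \eqref{eq:f2}. The remaining claims follow from the convergence of the series for $\omega$, $\omega'$ and $\D\omega$ in $\mathcal E$.
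\end{proof}

3. We can now extend Glover's solution. His formula is the case $\eps=A=0$ of \eqref{eq:solution}.

\begin{theorem}\label{thm:series}
There is a universal $\rho>0$ such that the series \eqref{eq:series}, with coefficients \eqref{eq:rec}, converge absolutely for $|\eps|,|A|<\rho$ and $z\le1$. If $a>0$ and the variables \eqref{eq:scale} satisfy $\eps,A<\rho$, then $b_{\rm in}(t)=at+\sqrt{1-t}\,\beta(\eps,A)$ and
\begin{equation}\label{eq:solution}
V(t,x,\pi)=x+\lambda(1-\Pi)\,S(\eps,A,z)\qquad\text{for }x\le b_{\rm in}(t).
\end{equation}
From such a point it is optimal to stop on first reaching $b_{\rm in}$, or at time $1$ if it is not reached. In particular, this solves the problem started from $X_0=0$ whenever $0<a<\rho\min(1,\lambda)$.
\end{theorem}

\begin{proof}
Take $\rho$ so small that Proposition \ref{prop:exist} applies and $|\tilde\beta-\alpha|\le1/10$ for complex $|\eps|,|A|\le\rho$. By Theorem \ref{thm:outer} we may also assume that $3\in I$, and that $h\le0$ on $[\tilde\beta,3]$, whenever $0<\eps,A\le\rho$.

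Write $\tilde\beta_u=\tilde\beta(\eps_u,A_u)$ and $\tilde\sigma=\inf\{u:Z_u\ge\tilde\beta_u\}$. Since $|Z_u|\to\infty$, we have $\tilde w(\eps_u,A_u,Z_u)\to0$ almost surely under $\P_0$. It\^o's formula, which has no local time term because $\tilde w$ is $C^1$, gives for every $\sigma$
\begin{equation}\label{eq:ito}
\tilde w(\eps,A,z)=\E_0\Bigl[\int_0^\sigma h(\eps_u,A_u,Z_u)1_{\{Z_u<\tilde\beta_u\}}\,du+\tilde w(\eps_\sigma,A_\sigma,Z_\sigma)1_{\{\sigma<\infty\}}\Bigr].
\end{equation}

Let $\eps,A>0$. The function $\theta=\D\tilde w$ vanishes for $z\ge\tilde\beta$ and tends uniformly to zero with $(\eps,A)$. For $z<\tilde\beta$, interior regularity allows us to differentiate the equation, which gives $\D\theta-\Lambda\theta=\D h=\eps+\frac12Ag>0$. Hence $\theta=\E_0\int_0^{\tilde\sigma}\D h\,du>0$ there. So $u\mapsto\tilde w(\eps_u,A_u,z)$ decreases to $w_1(0,z)\ge0$, and $\tilde w>0$ for $z<\tilde\beta$.

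Now let $z\le3$. Taking $\sigma=\tilde\sigma$ in \eqref{eq:ito} gives $\tilde w=J_{\tilde\sigma}\le w$. Up to $\sigma^*$ we have $Z\le3$, so taking $\sigma=\sigma^*$ gives $\tilde w\ge J_{\sigma^*}=w$. Thus $w=\tilde w$ for $z\le3$, $z_{\rm in}=\tilde\beta$, and $\tilde\sigma$ is optimal.

It remains to expand $\tilde w$. Let $K_u(z,\cdot)$ be the normal density with mean $e^{u/2}z$ and variance $e^u-1$. Since $J_\infty=h$, the choice $\sigma=\infty$ in \eqref{eq:ito} gives
\[
U:=\tilde w-h=-\int_0^\infty\!\!\int_0^\infty h(\eps_u,A_u,\tilde\beta_u+y)\,K_u(z,\tilde\beta_u+y)\,dy\,du.
\]
For $z\le0$ and complex $|\eps|,|A|\le\rho$, we have $\operatorname{Re}\bigl[(\tilde\beta_u+y-e^{u/2}z)^2\bigr]\ge y^2$. The inner integral is therefore absolutely bounded by $|\eps|e^{-u}+C(e^u-1)^{-1/2}$. So $U$ is holomorphic in $(\eps,A)$ and bounded, uniformly in $z\le0$.

Since $\D h-\Lambda h=h$, we have $\D U=\Lambda U$ for $z<\tilde\beta$. The Taylor coefficient $U_{jl}$ is thus a bounded solution of $2\Lambda U_{jl}=nU_{jl}$ on $(-\infty,0)$, where $n=2j+l$. For $n\ge1$ the second solution $F_n(-z)$ is unbounded, so $U_{jl}=\tilde c_{jl}F_n$ for a constant $\tilde c_{jl}$. For $n=0$ the same holds with $\tilde c_{00}=c_{00}$, by the formula for $w_1$. Cauchy's estimates give $|\tilde c_{jl}|F_n(0)\le C\rho^{-j-l}$.

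For complex $|z|\le1$ we have $|F_n(z)|\le C\int_0^\infty y^ne^{-y^2/4}dy\le C2^{n/2}F_n(0)$. Hence, for $|\eps|,|A|<\rho/2$, the series $\sum\tilde c_{jl}\eps^jA^lF_n(z)$ converges absolutely for $z\le1$ and is analytic for $|z|<1$. The function $U$ is also analytic in $z<\tilde\beta$, because $U(\eps s,A\sqrt s,y/\sqrt s)$ solves the heat equation in $(s,y)$. So the two agree up to $z=\tilde\beta$. The conditions $\tilde w=\tilde w_z=0$ at $\tilde\beta$ now force the coefficients to obey \eqref{eq:rec}. Thus $\tilde c_{jl}=c_{jl}$ and $\tilde\beta=\beta$, and halving $\rho$ completes the proof.
\end{proof}

For instance, for fixed $\pi$ and $a\downarrow0$, with the constants rounded,
\[
V(0,0,\pi)=\pi V_1^a(0,0)+(1-\pi)\Bigl(0.687\,a+\bigl(0.293+\tfrac{0.120}{\lambda}\bigr)a^2\Bigr)+O(a^3).
\]

4. When $a<0$ the stop-loss boundary can be reached from $X_0=0$, and this changes the form of the value. Let $V^b$ be the payout of Shepp's rule from $(0,0)$, which is the lower bound of \cite[Proposition 4.2]{G}.

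\begin{theorem}\label{thm:gain}
For fixed $\pi$,
\[
V(0,0,\pi)-V^b\sim
\begin{cases}
C_+\,(1-\pi)^2a^2/\pi,&a\downarrow0,\\[2pt]
C_-\,(1-\pi)|a|/\ln(1/|a|),&a\uparrow0,
\end{cases}
\]
where
\[
C_+=\frac{3e^{\alpha^2/2}}{16\alpha^3(\alpha^2+4)\Phi(\alpha)}\approx0.120,\qquad C_-=\frac12-\frac{1+\alpha^2}{8\Phi(\alpha)}\approx0.233.
\]
Moreover, $V^b=\pi k(-a)+(1-\pi)\bigl(1-\frac1{4\Phi(\alpha)}\bigr)a+O(a^2)$. Consequently $V(0,0,\pi)$ has no second-order Taylor expansion in $a$ at $0-$.
\end{theorem}

\begin{proof}
Here $z=0$, $A=a$, $\eps=a/\lambda$ and $V-V^b=\pi(w-J_{\sigma_b})$. Let $\sigma(y)$ be the first time $Z$ reaches a level $y$. Stopping the martingale $e^{-nu/2}F_n(Z_u)$ gives
\begin{equation}\label{eq:lap}
\E_0[e^{-n\sigma(y)/2}]=F_n(z)/F_n(y)\qquad(Z_0=z\le y,\ n\ge1).
\end{equation}
The time $\sigma_b$ lies between $\sigma(\alpha)$ and $\sigma(\alpha+A)$. Since $F_2(0)=\frac12$, the expansion of $V^b$ follows from \eqref{eq:J1} and \eqref{eq:lap}.

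Let $a>0$. Then $\sigma_b\le\sigma^*$, so
\[
w-J_{\sigma_b}=\E_0\bigl[w(\eps_{\sigma_b},A_{\sigma_b},\alpha+A_{\sigma_b});\,\sigma_b<\infty\bigr].
\]
Theorem \ref{thm:outer} shows that $\beta(0,A)=\alpha+A$, and hence $\beta-\alpha-A\sim\beta_{10}\eps$ as $(\eps,A)\to0$. Taylor's formula at $z=\beta$ gives $w(\eps,A,\alpha+A)\sim\alpha g(\alpha)\beta_{10}^2\eps^2$. By \eqref{eq:lap}, $\E_0[e^{-2\sigma_b}]\to F_4(0)/F_4(\alpha)$, where $F_4(0)=\frac32$. Thus $w-J_{\sigma_b}\sim C_+\eps^2$.

Let $a<0$ and $\ell=\ln(1/|\eps|)$. By Theorem \ref{thm:outer},
\begin{equation}\label{eq:zu}
z_{\rm out}(\eps_u,A_u)^2=(2+o(1))(\ell+u)\qquad\text{uniformly in }u\ge0.
\end{equation}
Since $|Z|$ grows exponentially, $\sigma^*$ is finite. Since $I$ grows with $u$ and contains $0$ for small $|a|$, the point $Z_{\sigma^*}$ is an endpoint of $I(\eps_{\sigma^*},A_{\sigma^*})$. Put $\mu(A,z)=\E_0[1-e^{-\sigma_b}]$. Now $\sigma^*\le\sigma_b$, and the strong Markov property gives
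\begin{equation}\label{eq:diff}
w-J_{\sigma_b}=\E_0\bigl[|\eps_{\sigma^*}|\,\mu(A_{\sigma^*},Z_{\sigma^*})-w_1(A_{\sigma^*},Z_{\sigma^*})\bigr].
\end{equation}
The integrand is nonnegative, because $w_1+\eps\mu\le w=0$ at a stopping point.

At the inner endpoint we have $w_1\le|\eps|$, so $\alpha-Z_{\sigma^*}=O(|\eps|^{1/2})$. Since $\mu\le1-F_2(z)/F_2(\alpha)$ by \eqref{eq:lap}, the integrand is $O(|\eps|^{3/2})$ there. At the outer endpoint, $\mu\to1$ by \eqref{eq:lap}, while $w_1\le(1+|z|)g(z)=o(|\eps_{\sigma^*}|)$ by \eqref{eq:outer}. Both estimates are uniform. If $\mathcal O$ denotes the event of stopping at the outer endpoint, \eqref{eq:diff} becomes
\[
w-J_{\sigma_b}=(1+o(1))\,|\eps|\,\E_0[e^{-\sigma^*};\mathcal O]+O(|\eps|^{3/2}).
\]

On $\mathcal O$, \eqref{eq:zu} gives
\begin{equation}\label{eq:M}
M_{\sigma^*}^2=(2+o(1))(\ell+\sigma^*)e^{-\sigma^*}.
\end{equation}
So $2\ell e^{-\sigma^*}1_{\mathcal O}$ is dominated by the integrable variable $2\sup_uM_u^2$. The law of $Z$ does not depend on $a$, and we compute the limit path by path. If $\sigma(\alpha)<\infty$, then $\sigma^*\le\sigma(\alpha)$ and the path is bounded up to that time, so $\mathcal O$ fails for small $|a|$. If $\sigma(\alpha)=\infty$, then almost surely $M_\infty<0$ and $\sup Z<\alpha$. In that case $\mathcal O$ holds for small $|a|$, $\sigma^*\to\infty$, and \eqref{eq:M} forces $\sigma^*=o(\ell)$. By dominated convergence,
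\[
2\ell\,\E_0[e^{-\sigma^*};\mathcal O]\to\E_0[M_\infty^2;\,\sigma(\alpha)=\infty]=1-(1+\alpha^2)\E_0[e^{-\sigma(\alpha)}]=2C_-.
\]
The first equality comes from stopping the martingale $M_u^2-(1-e^{-u})$ at $\sigma(\alpha)$. Since $\pi|\eps|=(1-\pi)|a|$, the proof is complete.
\end{proof}

\section{The cost of uncertainty for an arbitrary urn}\label{sec:cost}

1. A stopper who is to be told the sampling method at the outset expects $(1-\pi)a^++\pi V_1^a(0,0)$. This is the upper bound of \cite[Proposition 4.1]{G}. The cost of not being told is
\[
\Delta(a,\pi)=(1-\pi)a^++\pi V_1^a(0,0)-V(0,0,\pi),
\]
and Glover's theorem gives $\Delta(0,\pi)=0$. Define the nonnegative regrets $R_0(\tau)=a^+-\E_0[X_\tau]$ and $R_1(\tau)=V_1^a(0,0)-\E_1[X_\tau]$. Then
\[
\delta(a,\lambda):=\frac{\Delta}{1-\pi}=\inf_\tau\{R_0(\tau)+\lambda R_1(\tau)\},
\]
which implies
\begin{equation}\label{eq:conc}
\delta(a,\lambda)\ge\min(1,\lambda/\lambda')\,\delta(a,\lambda')\qquad\text{for all }\lambda'>0.
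\end{equation}

In the next two propositions $a>0$, and we write $\kappa=a\lambda$ and $B_t=X_t-at$. Note that $R_0=a\E_0[1-\tau]$. We take $r\ge1$ with $s_0:=r^2/a^2\le\frac12$, and put $t_0=1-s_0$.

\begin{proposition}[Upper bound]\label{prop:up}
For every such $r$,
\[
a^2\delta\le\frac{\varphi(0)(r^4+r^2)}{2\sqrt{t_0}}+2r\kappa g(r).
\]
\end{proposition}

\begin{proof}
Wait until $t_0$. If $X_{t_0}\le a$, follow Shepp's rule from then on, and otherwise wait until time $1$. On $\{\tau<1\}$ we have $X_\tau\ge a$, that is, $a(1-\tau)\le B_\tau$. Since $B^+$ is a $\P_0$-submartingale,
\[
R_0\le\E_0[B_1^+;\,B_{t_0}\le as_0]\le\frac{\varphi(0)}{\sqrt{t_0}}\int_{-\infty}^{as_0}\E(y+\sqrt{s_0}N)^+dy\le\frac{\varphi(0)(a^2s_0^2+s_0)}{2\sqrt{t_0}}.
\]
It\^o's formula for $V_1^a$ gives
\[
R_1=\E_1\int_0^{t_0}\frac{X_t-a}{1-t}1_{\{X_t\ge b(t)\}}dt+\E_1\bigl[V_1^a(t_0,X_{t_0})-a;\,X_{t_0}>a\bigr].
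\]
Under $\P_1$, the variable $X_{1-s}-a$ is normal with mean $-as$ and variance at most $s$. Hence $\E_1(X_{1-s}-a)^+\le\sqrt s\,\varphi(a\sqrt s)$, and the first term is at most $2\Phi(-r)/a\le g(r)/a$. Since $V_1^a(t_0,x)\le x+\sqrt{s_0}$ for $x>a$, the second is at most $\sqrt{s_0}\,(\varphi(r)+\Phi(-r))\le rg(r)/a$. Thus $\lambda R_1\le2r\kappa g(r)/a^2$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:low}
If in addition $r\ge4$ and $10r^2\le\kappa g(r+2)$, then
\[
a^2\delta\ge\tfrac12\varphi(0)\,e^{-r^4/a^2}(r^2-4r)^2.
\]
\end{proposition}

\begin{proof}
For $t\in[t_0,1)$ we have $A\le r$ and $\eps=A^2/\kappa\le g(A+2)/10$. Proposition \ref{prop:meet} with $y=A+1$ and $d=1$ shows that $I$ is nonempty and $b_{\rm in}(t)\le a+2\sqrt{s_0}$.

Suppose that $X_{t_0}\le a$ and $X_t\ge a+2\sqrt{s_0}$ for some $t\in(t_0,1)$. We claim that the optimal time satisfies $\tau^*\le t$. The scaled path is below $z_{\rm in}(t_0)$ at time $t_0$, and this level belongs to $I$ at all later times. Either the path reaches this level by time $t$, or at time $t$ it lies in $[z_{\rm in}(t),z_{\rm in}(t_0)]\subset I$. This proves the claim.

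Let $\xi=2\sqrt{s_0}+\sup_{t_0\le t\le1}|B_t-B_{t_0}|$. Under $\P_0$ it is independent of $B_{t_0}$ and has mean at most $4\sqrt{s_0}$. If $\xi<B_{t_0}\le as_0$, the claim applies to the time $t$ defined by $a(1-t)=B_{t_0}-\xi$. Hence $a(1-\tau^*)\ge(B_{t_0}-\xi)^+$ on $\{B_{t_0}\le as_0\}$. The density of $B_{t_0}$ is at least $\varphi(0)e^{-r^4/a^2}$ on $[0,as_0]$. By Jensen's inequality,
\[
\delta\ge R_0(\tau^*)\ge\varphi(0)e^{-r^4/a^2}\int_0^{as_0}(y-4\sqrt{s_0})^+dy,
\]
which is the stated bound.
\end{proof}

2. We write $f_1\asymp f_2$ if $f_1/f_2$ lies between two positive constants that depend on neither $a$ nor $\pi$.

\begin{theorem}\label{thm:cost}
Let $\pi\in(0,1)$. Then $\Delta(a,\pi)=0$ if and only if $a=0$ or $a\le-\alpha$. In all other cases,
\[
\Delta(a,\pi)\asymp
\begin{cases}
(a+\alpha)\min\bigl\{\pi(a+\alpha),\ (1-\pi)|a|\bigr\},&-\alpha<a<0,\\[4pt]
(1-\pi)\min\bigl\{a,\ 1,\ \lambda,\ a^{-2}\ln^2(1+\sqrt{a\lambda})\bigr\},&a>0.
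\end{cases}
\]
For fixed $\pi$, we have $\Delta(a,\pi)\sim2\varphi(0)(1-\pi)(\ln a)^2/a^2$ as $a\to\infty$.
\end{theorem}

\begin{proof}
If $a=0$ or $a\le-\alpha$, both regrets of $\tau_b$ vanish. (In the second case $\tau_b=0$.) Positivity in the other cases follows from the estimates.

\emph{The case $-\alpha<a<0$.} Put $d=a+\alpha$, and note that $R_0=|a|\E_0[\tau]$. Stopping at once has $R_0=0$ and $R_1=k(\alpha-d)\le Cd^2$. Shepp's rule has $R_1=0$. Since $b(t)\le d$, for $t<1$ it also satisfies
\[
\P_0(\tau_b>t)\le\P_0\Bigl(\sup_{[0,t]}X<d\Bigr)=\Phi\Bigl(\frac{d-at}{\sqrt t}\Bigr)-e^{2ad}\Phi\Bigl(\frac{-d-at}{\sqrt t}\Bigr)\le\frac d{\sqrt t}+2d.
\]
So $R_0(\tau_b)\le4|a|d$, and the upper bound follows.

For the lower bound, let $\zeta_u=Z_u-A_u$. This process starts at $\alpha-d$, has $\P_0$-drift $\frac12\zeta_u+A_u$, and does not exceed $\alpha$ before $\sigma^*$. The supermartingale property of $V_1^a$ and a change of measure give
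\[
R_1(\tau^*)\ge\E_1\bigl[e^{-\sigma^*/2}k(\zeta_{\sigma^*});\,\sigma^*<\infty\bigr]=\E_0\bigl[g(Z_{\sigma^*})k(\zeta_{\sigma^*});\,\sigma^*<\infty\bigr].
\]
Fix a smooth function $\chi$ that vanishes on $(-\infty,-1]$ and equals $\alpha-\zeta$ on $[0,\alpha]$. Then $\chi(\zeta)^2\le Cg(\zeta+A)k(\zeta)$ for $\zeta\le\alpha$ and $|A|\le\alpha$. It\^o's formula for $e^{-u}\chi(\zeta_u)$ yields
\[
d\le\E_0\bigl[|\chi(\zeta_{\sigma^*})|;\,\sigma^*<\infty\bigr]+C\,\E_0[1-e^{-\sigma^*}]\le C\sqrt{R_1(\tau^*)}+C\,\frac{R_0(\tau^*)}{|a|}.
\]
So $R_1(\tau^*)\ge cd^2$ or $R_0(\tau^*)\ge c|a|d$, as required.

\emph{The case $a>0$.} The rule $\tau=1$ has $R_0=0$ and $R_1=(1-\alpha^2)\Phi(-a)/\varphi(a)\le\min(1,1/a)$. Shepp's rule has $R_1=0$ and, as in Proposition \ref{prop:up}, $R_0\le\min(a,\E_0[B_1^+])$. Hence
\begin{equation}\label{eq:easy}
\delta\le\min\{a,\ 1,\ \lambda,\ \kappa/a^2\}.
\end{equation}
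Fix a universal $a_0\ge e^{25}$ such that $10\ln\kappa\le\kappa g(\sqrt{\ln\kappa}+2)$ for all $\kappa\ge a_0$.

Suppose that $a\le a_0$. The minimum in the theorem is then of order $\min(a,\lambda)$. By \eqref{eq:conc} and \eqref{eq:easy}, it suffices to show that $\delta(a,a)\ge ca$. Now $\delta(a,a)/a=1+k(-a)-w(1,a,0)$, and the right side is continuous and nonnegative on $[0,a_0]$. If it vanished, \eqref{eq:basic} would give $q_0=0$. Then $w=J_\infty=1+a<1+k(-a)$, a contradiction. So it has a positive minimum.

Suppose that $a\ge a_0$. We must show that $\delta\asymp\min\{1,a^{-2}\ln^2(1+\sqrt\kappa)\}$. First let $\kappa\ge a_0$. The lower bound is Proposition \ref{prop:low} with $r^2=\min(\ln\kappa,a)\geq25$. The upper bound is Proposition \ref{prop:up} with $r^2=2\ln\kappa$ if $\ln\kappa\le a$, and \eqref{eq:easy} otherwise. Next let $\kappa<a_0$. Then \eqref{eq:conc} with $\lambda'=a_0/a$ gives $\delta\ge c\kappa/a^2$, which matches \eqref{eq:easy}, and $\kappa\asymp\ln^2(1+\sqrt\kappa)$ in this range.

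Finally, fix $\pi$ and let $a\to\infty$. Take $r=\sqrt{2\ln\kappa}$ in Proposition \ref{prop:up} and $r=\sqrt{2\ln\kappa}-3$ in Proposition \ref{prop:low}. The second choice is admissible for large $a$, because $\kappa g(r+2)=e^{r+5/2}$. Both bounds on $a^2\delta$ are asymptotic to $2\varphi(0)(\ln a)^2$.
\end{proof}

\end{document}
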